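# Minimax and adaptive rates over weighted Besov spaces for an arbitrary variance function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the heteroscedastic white noise model under $\mathbb L^p$ risk, over the weighted Besov balls $B^G_{s,\pi,r}(L)$ associated with the variance function $v$. For every $v$ with $1/v\in\mathbb L^2$, we prove that the minimax rate is $n^{-s/(2s+1)}$ if and only if $\pi(2s+1)>p$. Outside this zone, we determine the minimax risk up to constants for $\mathcal A_d$ weights and $s>d/\pi$. We then give a necessary and sufficient condition on $v$ for adaptation without loss. In particular, when $v$ and $1/v$ are square integrable, one thresholding procedure attains the minimax rate on the whole zone $\pi(2s+1)>p$, with no logarithmic factor and no Muckenhoupt condition.

*Keywords:* minimax, adaptation, heteroscedastic Gaussian noise, weighted Besov spaces, Muckenhoupt weights.

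## 1 Introduction

Suppose that we observe
$$dY_t=f(t)\,dt+n^{-1/2}v(t)\,dW_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion and $v:[0,1]\to(0,\infty)$ is known. Our only standing assumption is $1/v\in\mathbb L^2$. After rescaling $n$, the function $G(t)=\int_0^tv^{-2}$ satisfies $G(1)=1$. For $1\le p<\infty$, we are interested in
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p,$$
where $B^G_{s,\pi,r}(L)$ is the weighted Besov ball recalled in Section 2. We write $\alpha=s/(2s+1)$ and $w=v^2\circ G^{-1}$.

When $v$ is constant, the change of rate at $\pi(2s+1)=p$ is classical; see Delyon and Juditsky (1996) and Lepski, Mammen and Spokoiny (1997). Adaptation without logarithmic loss was obtained by Juditsky (1997), Johnstone and Silverman (2005) and Lepski (2015).

When $v$ varies, (1) is the white noise counterpart of regression with design density $v^{-2}$. Kerkyacharian and Picard (2004) introduced the balls $B^G_{s,\pi,r}(L)$ in that setting and bounded the risk of warped wavelet thresholding under a Muckenhoupt condition. The closest work to ours is Chesneau (2005). His Theorem 4.1 gives $\mathcal R_n\asymp n^{-\alpha p}$ under the assumptions
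$$v\in\mathbb L^2,\qquad 1<p\le\pi,\qquad w\in\mathcal A_p,\qquad s>\inf\{d>1:w\in\mathcal A_d\},\tag{2}$$
the last one being dropped for constant $w$. His Theorem 5.1 gives an adaptive procedure which loses a factor $(\log n)^{\alpha p}$. Among later results, Chesneau (2007) removes the logarithm for design densities bounded above and below. Kulik and Raimondo (2009) and Chagny (2013) weight the loss by the design density, so that $w$ disappears after warping. Exponents depending on a Jacobi weight appear, for inverse problems, in Kerkyacharian, Petrushev, Picard and Willer (2007).

Our results come in three parts.

First, Theorem 3.1 replaces all the assumptions (2) by the single inequality $\pi(2s+1)>p$. The constants do not depend on $v$, and the inequality is necessary for each individual $v$.

Second, Theorem 4.1 gives the order of $\mathcal R_n$, logarithms included, when $\pi(2s+1)\le p$, $w\in\mathcal A_d$ and $s>d/\pi$. The answer depends on the ordered masses that $w$ gives to dyadic intervals. Thus, for non-constant $w$, the conditions on $w$ and $s$ in (2) now yield the minimax rate for every $\pi\ge1$.

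Third, Theorem 5.1 characterizes the functions $v$ for which adaptation is free in the zone $\pi(2s+1)>p$. For instance, if $p\ge2$, one estimator can attain the minimax rate on all the balls with $\pi\ge p$ if and only if $G^{-1}$ has modulus of continuity $O(|\log h|^{-p/2})$. This holds whenever $v\in\mathbb L^2$. A related transition between global and pointwise behaviour was found by Cai and Low (2005) for squared error on shrinking neighbourhoods.

We do not treat adaptation when $\pi(2s+1)\le p$, nor the exact rate in that zone beyond the assumptions of Theorem 4.1.

Section 2 collects the definitions and basic inequalities. Sections 3, 4 and 5 contain the three parts above. The technical lemmas are proved in Section 6.

## 2 Muckenhoupt condition, function spaces and warped kernels

Put $F=f\circ G^{-1}$ and $Z_x=\int_0^{G^{-1}(x)}v^{-2}dY$. Then (1) is equivalent to
$$dZ_x=F(x)\,dx+n^{-1/2}d\widetilde W_x,\qquad x\in[0,1],$$
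with $\widetilde W$ a Brownian motion. When $v\notin\mathbb L^2$, this is the meaning given to (1).

The image of Lebesgue measure under $G$ is the probability measure $d\mu=w\,dx$. We write $\|\cdot\|_p$ for Lebesgue norms and $\|\cdot\|_{p,\mu}$ for the norm of $\mathbb L^p(\mu)$. If $\hat f=\hat F\circ G$, then
$$\|\hat f-f\|_p=\|\hat F-F\|_{p,\mu}.$$
Let $\mathcal D_j$ be the set of the $2^j$ dyadic intervals, or cells, of length $2^{-j}$. For $I\in\mathcal D_j$, let $3I$ be the concentric interval of triple length and let $I^*=3I\cap[0,1]$. If $I$ has left endpoint $k2^{-j}$, we set $\varphi_I(x)=\varphi(2^jx-k)$ for any function $\varphi$.

### 2.1 Muckenhoupt condition

This condition is used only in Section 4.

**Definition 2.1.** For $1<d<\infty$, we write $w\in\mathcal A_d$ if, for all intervals $I\subset[0,1]$ and all measurable $g$,
$$\Big(\frac1{|I|}\int_I|g|\,dx\Big)^d\le\frac C{\mu(I)}\int_I|g|^d\,d\mu.\tag{3}$$

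Applied to indicators, (3) gives
$$\mu(E)\ge c\,(|E|/|I|)^d\mu(I),\qquad E\subset I.\tag{4}$$
The classes $\mathcal A_d$ increase with $d$. If $w\in\mathcal A_d$ and $1/d+1/d'=1$, then $w^{1-d'}\in\mathcal A_{d'}$, so the maximal operator is bounded on $\mathbb L^{d'}(w^{1-d'}dx)$ (Muckenhoupt (1972)).

### 2.2 Function spaces

Fix an integer $N\ge1$. Throughout, $0<s<N$, $1\le\pi,r\le\infty$ and $L>0$. Set
$$\Delta_h^NF(x)=\sum_{l=0}^N(-1)^l\binom NlF(x+lh),\qquad\rho(F,t)=\sup_{|h|\le t}\|\Delta_h^NF\|_{\pi,\mu},$$
where the difference is taken to be $0$ if $x+Nh\notin[0,1]$.

**Definition 2.2.** The ball $B^G_{s,\pi,r}(L)$ consists of the $f\in\mathbb L^\pi$ such that $t^{-s}\rho(F,t)$ has norm at most $L$ in $\mathbb L^r((0,1],dt/t)$.

This is the definition of Chesneau (2005), written in the variable $x=G(t)$. By monotonicity of $\rho$, it implies
$$\big\|(2^{js}\rho(F,2^{-j}))_{j\ge1}\big\|_{\ell^r}\le CL.\tag{5}$$
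The next lemma shows that the model is well defined on these balls.

**Lemma 2.1.** *If $f\in B^G_{s,\pi,r}(L)$, then $F\in\mathbb L^1(dx)$.*

**Notations 2.1.** We put $\sigma_j=\sqrt{2^j/n}$ and define the integer $J$ by $2^J\le n^{1/(2s+1)}<2^{J+1}$. Thus $\sigma_J\asymp2^{-Js}\asymp n^{-\alpha}$. Positive constants $c,C$ may depend on the fixed numerical parameters. They may depend on $v$ only in (3), (4), Section 4 and the proofs of its lemmas.

### 2.3 Warped kernels

Without a Muckenhoupt condition, warped wavelets need not form a basis of $\mathbb L^p$. We use instead kernels built from finite differences, as in Kerkyacharian, Lepski and Picard (2001). Let $h_j(x)=2^{-j-1}/N$ for $x\le1/2$ and $h_j(x)=-2^{-j-1}/N$ otherwise. Define
$$K_jF(x)=\sum_{l=1}^N(-1)^{l+1}\binom Nl\int_0^1F(x+lzh_j(x))\,dz,$$
and put $D_0=K_0$, $D_j=K_j-K_{j-1}$. The kernel of $D_j$ satisfies
$$|D_j(x,z)|\le C2^j\,1_{\{|x-z|\le2^{-j}\}}.\tag{6}$$
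We have $F(x)-K_jF(x)=\int_0^1\Delta^N_{zh_j(x)}F(x)\,dz$. Hence $D_j$ annihilates polynomials of degree less than $N$ for $j\ge1$, and Minkowski's inequality gives $\|F-K_jF\|_{\pi,\mu}\le2\rho(F,2^{-j-1})$. With $\theta_j=D_jF$, every $f$ in the ball therefore satisfies
$$F=\sum_{j\ge0}\theta_j\quad\text{a.e.},\qquad\|\theta_j\|_{\pi,\mu}\le C2^{-js}\quad(j\ge1).\tag{7}$$

We observe $y_j(x)=\int D_j(x,z)\,dZ_z=\theta_j(x)+\xi_j(x)$, a finite combination of increments of $Z$. By (6), $\xi_j(x)$ is centered Gaussian with variance at most $C\sigma_j^2$. In particular,
$$\mathbb E(|\xi_j(x)|-t)_+^p\le C\sigma_j^p\exp(-ct^2/\sigma_j^2),\qquad t\ge0.\tag{8}$$

Let $S(y,t)=\operatorname{sign}(y)(|y|-t)_+$. All our estimators have the form
$$\hat f=\hat F\circ G,\qquad\hat F=\sum_{j\ge0}S(y_j,t_j),\qquad t_0=0.\tag{9}$$
If $|\xi|\le t$, then $S(\theta+\xi,t)$ lies between $0$ and $\theta$, within $2t$ of $\theta$. Since $S$ is $1$-Lipschitz in $y$, the errors $e_j=S(y_j,t_j)-\theta_j$ satisfy
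$$|e_j|\le\min(|\theta_j|,2t_j)+(|\xi_j|-t_j)_+.\tag{10}$$
Each upper bound below controls $\sum_j|e_j|$. By (7), it also shows that (9) converges a.e. and that $\hat F-F=\sum_je_j$. We set $\hat F=0$ where the series diverges.

## 3 Minimax study for an arbitrary variance function

The main result of this section is the following.

**Theorem 3.1.** *Let $1\le p<\infty$ and let $v$ be any variance function with $\int_0^1v^{-2}=1$.*

1. *If $\pi(2s+1)>p$, then $cn^{-\alpha p}\le\mathcal R_n\le Cn^{-\alpha p}$ for all $n\ge1$, with $c$ and $C$ independent of $v$.*
2. *If $\pi(2s+1)\le p$, then $n^{\alpha p}\mathcal R_n\to\infty$.*

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

Since $\mu$ is a probability, we may assume $\pi\le p$. Put
$$\eta=\frac{\pi(2s+1)-p}{2p}>0.$$
In (9), take thresholds of the Delyon–Juditsky type, $t_j=\kappa\sigma_j\sqrt{(j-J)_+}$, with $\kappa$ large. For $j\le J$, we have $(\mathbb E\|e_j\|_{p,\mu}^p)^{1/p}\le C\sigma_j$. For $j=J+i$ with $i\ge1$, (7), (8) and (10) give
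$$(\mathbb E\|e_j\|_{p,\mu}^p)^{1/p}\le C2^{-js\pi/p}t_j^{1-\pi/p}+C\sigma_j2^{-i}\le Cn^{-\alpha}\big(\sqrt i\,2^{-i\eta}+2^{-i/2}\big).$$
Summing over $j$ yields $\mathcal R_n\le Cn^{-\alpha p}$.

#### 3.1.2 Lower bound

We use priors with one spike in each block, a classical device (see Johnstone (2019)).

**Lemma 3.1.** *Let $(g_k)$ be a finite orthogonal family in $\mathbb L^2(dx)$. Suppose that its indices are split into blocks $\mathcal B$ with $\#\mathcal B\ge2$, and that $n\|g_k\|_2^2\le\log\#\mathcal B$ for $k\in\mathcal B$. Draw one index uniformly in each block, independently. Let $\varepsilon_k$ indicate that $k$ is drawn, and let $F=\sum_k\varepsilon_kg_k$. Then, under the joint law of $(F,Z)$, every statistic $T$ satisfies*
$$\mathbb E|T-\varepsilon_k|^p\ge c(p)/\#\mathcal B,\qquad k\in\mathcal B.$$

Fix $\varphi\in C^\infty(\mathbb R)$ with $1_{[0,1]}\le\varphi\le1_{[-1,2]}$, and an integer $M\ge2$. Let $j\ge3$ be the smallest integer such that $2^{-js}M^{1/\pi}\le\sigma_j\sqrt{\log M}$. Put $a=c_02^{-js}M^{1/\pi}$. We take $n$ large in terms of $M$ and $v$, except when $M=2$, where every $n$ is allowed. No constant below depends on $M$ or $v$.

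Sort the cells of $\mathcal D_j$ by their index modulo $3$, and choose a class $\mathcal C$ of total mass at least $1/3$. Split $\mathcal C$ into blocks of consecutive members, with sizes between $M$ and $2M$. The functions $g_I=a\varphi_I$, $I\in\mathcal C$, have non-overlapping supports, and $n\|g_I\|_2^2\le3c_0^2\log M$. So Lemma 3.1 applies for small $c_0$.

We check that the prior is carried by the ball. Let $E$ be the union of the intervals $3I$ over the drawn cells. We claim that
$$\sup_{z\in\mathbb R}\mu(E+z)\le10/M.$$
This is trivial for $M=2$. In general, an interval of length $\ell\ge M2^{-j}$ meets $E+z$ in a set of length at most $9\ell/M$. Approximate $w$ in $\mathbb L^1$, within $1/M$, by its averages on the cells of a fixed level. For large $n$ these cells have length at least $M2^{-j}$, and the claim follows.

Now $|\Delta_h^NF|\le Ca\min(1,2^j|h|)^N$, and $\Delta_h^NF$ vanishes outside $N+1$ translates of $E$. Thus
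$$\rho(F,t)\le Cc_02^{-js}\min(1,2^jt)^N,$$
and $F\circ G\in B^G_{s,\pi,r}(L)$ for small $c_0$.

On $I\in\mathcal C$ we have $F=a\varepsilon_I$. Apply Lemma 3.1 to $T=\hat F(x)/a$ and integrate in $x$ against $\mu$. We obtain
$$\mathcal R_n\ge c\,a^p/M\ge c\,M^{\frac p{\pi(2s+1)}-1}(\log M)^{\alpha p}\,n^{-\alpha p}.$$
The choice $M=2$ completes the first assertion. If $\pi(2s+1)\le p$, then $\liminf n^{\alpha p}\mathcal R_n\ge c(\log M)^{\alpha p}$ for every $M$, which proves the second. $\square$

**Question 3.1.** *What replaces $n^{-\alpha p}$ when $\pi(2s+1)\le p$, and does it depend on $v$?*

## 4 Minimax study when $\pi(2s+1)\le p$

Arrange the masses of the cells of $\mathcal D_j$ in increasing order, $\mu_{j,1}\le\dots\le\mu_{j,2^j}$, breaking ties arbitrarily. We call $k$ the rank of the corresponding cell. For $R\ge0$, define
$$a_j(R)=\max_{1\le k\le2^j}\min\Big\{R\,\mu_{j,k}^{-1/\pi},\ \sigma_j\sqrt{\log(ek)}\Big\}.$$
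Call a nonnegative sequence $(R_j)_{j\ge1}$ *feasible* if $\|(2^{js}R_j)\|_{\ell^r}\le1$.

**Theorem 4.1.** *Assume that $w\in\mathcal A_d$, $s>d/\pi$ and $\pi(2s+1)\le p$. Then, as $n\to\infty$,*
$$\mathcal R_n\asymp\Psi_n:=\sup_{(R_j)\ \mathrm{feasible}}\ \sum_{j\ge1}R_j^\pi\,a_j(R_j)^{p-\pi}.$$

Explicit values are given in Section 4.2. The assumptions imply $p>2d$. By (4), feasible sequences satisfy $a_j(R_j)\le C2^{-j(s-d/\pi)}$, so $\Psi_n$ is finite.

### 4.1 Proof of Theorem 4.1: upper bound and lower bound

Both bounds use the regularity of the ordered masses.

**Lemma 4.1.** *For $j\ge2$, we have $\mu_{j,2k}\le C\mu_{j,k}$ if $k\le2^{j-2}$, and $\mu_{j,k}\asymp2^{-j}$ if $2^{j-2}\le k\le2^{j-1}$. Moreover, there is a constant $A$ such that $\mu_{j,k}\le Ck^A\mu_{j,1}$ for all $j$ and $k$.*

#### 4.1.1 Upper bound

The first lemma below sharpens (7). The second, in the spirit of the embedding of Jawerth (1977), adds up the levels without losing a logarithm.

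**Lemma 4.2.** *For every $f\in B^G_{s,\pi,r}(L)$, there is a feasible sequence such that $R_{j+1}\le2^{-d/\pi}R_j$ and*
$$\sum_{I\in\mathcal D_j}\mu(I)\sup_I|\theta_j|^\pi\le CR_j^\pi,\qquad j\ge1.$$

**Lemma 4.3.** *Let $1\le\pi<p$ and $0<\gamma<1$. If $0\le g_j\le a_j$ for constants $a_j$, $\|g_j\|_{\pi,\mu}\le R_j$ and $R_{j+1}\le\gamma R_j$, then*
$$\Big\|\sum_{j\ge1}g_j\Big\|_{p,\mu}^p\le C\sum_{j\ge1}R_j^\pi a_j^{p-\pi}.$$

Let $j^*$ be the largest $j\ge1$ with $\sigma_j\le2^{-js}\mu_{j,1}^{-1/\pi}$. It exists for large $n$, by (4). For $1\le j\le j^*$, take $t_j=\kappa\sigma_j\sqrt{\log(ek)}$ on the cell of rank $k$. For $j>j^*$, take $t_j=\infty$.

Let $g_j=\min(|\theta_j|,2t_j)$, and let $(R_j)$ be given by Lemma 4.2. Then $\|g_j\|_{\pi,\mu}\le CR_j$, and $|\theta_j|\le CR_j\mu_{j,k}^{-1/\pi}$ on the cell of rank $k$. Hence $g_j\le Ca_j(R_j)$ for $j\le j^*$. The same holds for $j>j^*$, because then $R_j\mu_{j,1}^{-1/\pi}<\sigma_j$ and so $a_j(R_j)=R_j\mu_{j,1}^{-1/\pi}$. Lemma 4.3 gives
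$$\Big\|\sum_{j\ge1}g_j\Big\|_{p,\mu}^p\le C\Psi_n.$$

We turn to the second term of (10). For large $\kappa$ and $0\le j\le j^*$, (8) and Lemma 4.1 give
$$\mathbb E\|(|\xi_j|-t_j)_+\|_{p,\mu}^p\le C\sigma_j^p\sum_k\mu_{j,k}k^{-A-2}\le C\sigma_j^p\mu_{j,1}\le C2^{-(j^*-j)(p/2-d)}\sigma_{j^*}^p\mu_{j^*,1}.$$
The last step applies (4) to the lightest cell of level $j^*$ and its ancestor at level $j$. Since $p>2d$, Minkowski's inequality bounds the total contribution to the risk by $C\sigma_{j^*}^p\mu_{j^*,1}$.

Finally, the sequence whose only nonzero term is $R_{j^*}=\sigma_{j^*}\mu_{j^*,1}^{1/\pi}$ is feasible. It shows that $\sigma_{j^*}^p\mu_{j^*,1}\le\Psi_n$. Therefore $\mathcal R_n\le C\Psi_n$.

#### 4.1.2 Lower bound

*Step 1: removal of the low levels.* Put
$$\nu=\frac{p-\pi}2-s\pi\ge0,\qquad\delta=\frac1{2\pi(2s+1)},\qquad j_i=\lceil(1+i\delta)J\rceil\quad(i=1,2).$$
Write $R_j=\epsilon_j2^{-js}$. Since $a_j\le\sigma_j\sqrt{j+1}$, every feasible sequence satisfies
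$$\sum_{j\le j_1}R_j^\pi a_j(R_j)^{p-\pi}\le CH_n,\qquad H_n=2^{j_1\nu}\Big(\frac{\log n}n\Big)^{(p-\pi)/2}(\log n)^{(1-\pi/r)_+}.\tag{11}$$
If $j_1<j\le j_2$ and $\epsilon_j\ge1/j_2$, then
$$R_j\,\mu_{j,2^{j-1}}^{-1/\pi}\big/\sigma_j\ge c\,j_2^{-1}2^{J/\pi-(j_2-J)(s+1/2)}\ge c\,j_2^{-1}2^{J/(2\pi)}.$$
For such $j$ and large $n$, it follows that $a_j(R_j)\asymp\sigma_j\sqrt{\log n}$. If $r>\pi$, take $\epsilon_j=(j_2-j_1)^{-1/r}$ on all these levels. If $r\le\pi$, take $\epsilon_j=1$ on one of them. In both cases the resulting sum is at least $cH_n$.

Thus $\Psi_n\ge cH_n$. Moreover, up to a constant factor, we may restrict the supremum defining $\Psi_n$ to finitely supported sequences which vanish for $j\le j_1$. Fix such a sequence and write $a_j=a_j(R_j)$.

*Step 2: choice of the blocks.* At each level with $R_j>0$, we construct disjoint blocks $\mathcal B\subset\mathcal D_j$, each with at least two cells, such that
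$$a_j^2\le C\sigma_j^2\log\#\mathcal B,\qquad\sum_{\mathcal B}\min_{I\in\mathcal B}\mu(I)\asymp\sum_{\mathcal B}\max_{I\in\mathcal B}\mu(I)\asymp m_j:=(R_j/a_j)^\pi.\tag{12}$$

Suppose first that $R_j\mu_{j,k}^{-1/\pi}\le\sigma_j\sqrt{\log(ek)}$ for some $k\le2^{j-2}$, and take the smallest such $k$. In the maximum defining $a_j$, the term of index $k$ equals $R_j\mu_{j,k}^{-1/\pi}$, and later terms are no larger. If $k\ge2$, earlier terms are at most
$$\sigma_j\sqrt{\log(e(k-1))}<R_j\mu_{j,k-1}^{-1/\pi}\le CR_j\mu_{j,k}^{-1/\pi}.$$
So $a_j\asymp R_j\mu_{j,k}^{-1/\pi}$. By Lemma 4.1, the single block of ranks $k,\dots,2k$ satisfies (12).

Suppose now that there is no such $k$. Using $k=2^{j-2}$, we get $a_j\asymp\sigma_j\sqrt j$ and $m_j\ge c2^{-j}$. Since $j>j_1$, we also have
$$m_j\le C2^{-(j-J)\pi(s+1/2)}\le C2^{-cj}.$$
Let $M$ be the largest power of $2$ not exceeding $\min(1/m_j,2^{j-2})$. Then $M\asymp1/m_j$ and $\log M\ge cj$ for large $n$. Split the cells with ranks in $(2^{j-2},2^{j-1}]$ into blocks of size $M$. These cells have mass of order $2^{-j}$, so (12) holds again.

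*Step 3: the prior.* Choose $\psi\in C^N(\mathbb R)$, supported in $[0,1]$, with $\|\psi\|_2=1$ and such that the $\psi_I$ of all levels are pairwise orthogonal. One may normalize $\psi^0(2^b\,\cdot)$, where $\psi^0$ is a sufficiently smooth orthonormal wavelet of Daubechies (1992) supported in $[0,2^b]$, $b\in\mathbb N$. Put $c_I(g)=|I|^{-1}\int g\psi_I\,dx$.

**Lemma 4.4.** *If $p>2$ and $w\in\mathcal A_{p/2}$, then every $g\in\mathbb L^p(\mu)$ satisfies*
$$\sum_j\sum_{I\in\mathcal D_j}\mu(I)|c_I(g)|^p\le C\|g\|_{p,\mu}^p.$$

Use the prior of Lemma 3.1 with all the blocks of Step 2, and with $g_I=c_0a_j\psi_I$ for $I\in\mathcal D_j$. Its hypothesis holds for small $c_0$, by (12).

Let $F_j$ be the part of $F$ at level $j$. For $|h|\le t$, we have $|\Delta_h^NF_j|\le Cc_0a_j\min(1,2^jt)^N$. This difference vanishes outside the $Nt$-neighbourhood of the drawn cells. By (4) and (12), that neighbourhood has mass at most $C(1+2^jt)^dm_j$. Hence
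$$\rho(F_j,t)\le Cc_0R_j\min\{(2^jt)^N,(2^jt)^{d/\pi}\}.$$
Since $d/\pi<s<N$, Young's inequality for sequences shows that $F\circ G\in B^G_{s,\pi,r}(L)$ for small $c_0$.

Apply Lemma 4.4 to $\hat F-F$, assuming as we may that the risk is finite. Then apply Lemma 3.1 to $T=c_I(\hat F)/(c_0a_j)$. We obtain
$$\mathcal R_n\ge c\sum_ja_j^p\sum_{\mathcal B\subset\mathcal D_j}\frac1{\#\mathcal B}\sum_{I\in\mathcal B}\mu(I)\ge c\sum_jR_j^\pi a_j^{p-\pi}.$$
With Step 1, this proves Theorem 4.1. $\square$

### 4.2 Remarks and examples

On the boundary of the zone, the rate is still independent of the weight.

**Corollary 4.1.** *If $w\in\mathcal A_d$, $s>d/\pi$ and $\pi(2s+1)=p$, then*
$$\mathcal R_n\asymp(\log n/n)^{\alpha p}(\log n)^{(1-\pi/r)_+}.$$

*Proof.* Here $\nu=0$ and $(p-\pi)/2=\alpha p$, so the right side is $H_n$. Step 1 gives $\Psi_n\ge cH_n$. Conversely, since $\nu=0$, the bound (11) extends to the sum over $j\le C_1\log n$ for any fixed $C_1$. The remaining terms are $O(2^{-js\pi})$, and their sum is negligible for large $C_1$. $\square$

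**Example 4.1.** Let $v(t)^2=\beta t^{1-1/\beta}$ with $\beta>0$. Then $w(x)=\beta x^{\beta-1}$ belongs to $\mathcal A_d$ for all $d>\max(1,\beta)$. Assume $s>\max(1,\beta)/\pi$, and put
$$\alpha_\beta=\frac{s-\beta/\pi+\beta/p}{2s+1-2\beta/\pi}.$$
The order of $\mathcal R_n$ is given in the following table.

| Zone | Weight | Order of $\mathcal R_n$ |
|---|---|---|
| $\pi(2s+1)>p$ | $\beta>0$ | $n^{-\alpha p}$ |
| $\pi(2s+1)=p$ | $\beta>0$ | $(\log n/n)^{\alpha p}(\log n)^{(1-\pi/r)_+}$ |
| $\pi(2s+1)<p$ | $\beta\le1$ | $(\log n/n)^{\alpha_1p}$ |
| $\pi(2s+1)<p$ | $\beta>1$ | $n^{-\alpha_\beta p}$ |

To check the last two lines, put $\Phi_j=2^{-js\pi}a_j(2^{-js})^{p-\pi}$, so that $\max_j\Phi_j\le\Psi_n\le\sum_j\Phi_j$.

If $\beta\le1$, then $\mu_{j,k}\ge\beta2^{-j}$, and $a_j(R)\asymp\min(R2^{j/\pi},\sigma_j\sqrt j)$. If $\beta>1$, then $\mu_{j,k}\asymp2^{-j\beta}k^{\beta-1}$, and
$$a_j(R)\asymp\sigma_j\min\{z,\sqrt{\log(e+z)}\},\qquad z=R2^{j\beta/\pi}/\sigma_j.$$
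Since $\nu>0$, the terms $\Phi_j$ decay geometrically, up to constants, on both sides of one level. That level is given by $2^{j(2s+1-2/\pi)}\asymp n/\log n$ in the first case and by $2^{j(2s+1-2\beta/\pi)}\asymp n$ in the second. Evaluating $\Phi_j$ there gives the table.

## 5 Thresholding procedure and the cost of adaptation

The thresholds used so far depend on $s$. We now choose them from the data. For $1\le q<\infty$, define
$$V_q(j)=\sup_{\sum c_I^2\le1}\Big(\sum_{I\in\mathcal D_j}\mu(I)|c_I|^q\Big)^{1/q}=\begin{cases}\max_{I\in\mathcal D_j}\mu(I)^{1/q},&q\ge2,\\[2pt]\big(\sum_{I\in\mathcal D_j}\mu(I)^{2/(2-q)}\big)^{1/q-1/2},&q<2,\end{cases}$$
and put $V_\infty(j)=1$. These numbers are at most $1$ and are nonincreasing in $j$. Note that $\mu(I)$ is the increment of $G^{-1}$ over $I$.

For $0<m\le1$, set
$$\|g\|_{(m)}=\sup_{\mu(E)\le m}\|g1_E\|_{p,\mu},\qquad\ell(m)=m^{1/p}\sqrt{p+\log(1/m)},$$
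$$U_j(m)=\inf_{p\le u\le\infty}m^{1/p-1/u}V_u(j).$$
Both $\ell$ and $U_j$ are nondecreasing. With $\lambda_j=j+\log n$ and a large constant $\kappa=\kappa(p,N)$, put
$$\tau_j(m)=\kappa\sigma_j\big(\ell(m)+U_j(m)\sqrt{\lambda_j}\big).$$
Let $\tilde f$ be the estimator (9) with thresholds
$$t_j=\sup\big\{t\ge0:\ \|\min(|y_j|,t)\|_{(m)}\le2\tau_j(m)\ \text{for all }m\in(0,1]\big\},\qquad j\ge1.\tag{13}$$
By continuity it suffices to test rational $m$, so $t_j$ is measurable. The estimator does not depend on $s,\pi,r$ or $L$. Rule (13) is a discrepancy principle: it removes as much of $y_j$ as could be noise on sets of every mass. The comparison of sorted data with a noise envelope is related to the false discovery rate thresholds of Abramovich, Benjamini, Donoho and Johnstone (2006).

Call $q$ *admissible* if $q=p$, or if $p>1$ and $\max(p,2)<q<\infty$. Let $\mathcal S_q$ be the family of balls $B^G_{s,\pi,r}(L)$ such that
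$$\frac1\pi+\frac{2s}q\le\frac{2s+1}p.\tag{14}$$
Thus $\mathcal S_p$ is the range $\pi\ge p$. The union of the $\mathcal S_q$ over admissible $q$ is the whole zone $\pi(2s+1)>p$.

**Theorem 5.1.** *Let $v$ be any variance function with $\int_0^1v^{-2}=1$, and let $q$ be admissible.*

1. *On every ball of $\mathcal S_q$, for $n\ge3$ and with $C$ independent of $v$,*
$$\sup_f\mathbb E_f\|\tilde f-f\|_p^p\le C\Big(\frac{1+V_q(\lfloor J/2\rfloor)^2\log n}n\Big)^{\alpha p}.$$
2. *Consider a ball for which (14) is an equality. If $\mathbb E_0\|\hat f_n\|_p^p=O(n^{-(\alpha+\delta)p})$ for some $\delta>0$, then on that ball, for large $n$,*
$$\sup_f\mathbb E_f\|\hat f_n-f\|_p^p\ge c\Big(\frac{1+V_q(2J)^2\log n}n\Big)^{\alpha p}.$$
3. *One sequence of estimators can attain the minimax rate on every ball of $\mathcal S_q$ if and only if*
$$\sup_{j\ge1}\,j\,V_q(j)^2<\infty.\tag{15}$$
*In that case $\tilde f$ does so.*

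### 5.1 Proof of Theorem 5.1: upper bound and lower bound

#### 5.1.1 Upper bound

Let $\Omega_j$ be the event that $\|\xi_j\|_{(m)}\le\tau_j(m)$ for all $m\in(0,1]$.

**Lemma 5.1.** *If $\kappa$ is large enough, then $\mathbb P(\Omega_j^c)\le2e^{-2p\lambda_j}$.*

**Lemma 5.2.** *We always have $\|e_j\|_{(m)}\le\|\xi_j\|_{(m)}+2\tau_j(m)$. On $\Omega_j$, for all $0<\pi\le p$ and $0<m\le1$,*
$$\|e_j\|_{p,\mu}\le3\tau_j(m)+C\,m^{1/p-1/\pi}\|\theta_j\|_{\pi,\mu}1_{\{m<1\}}.$$

Decrease $\pi$ until (14) is an equality. The new value may be smaller than $1$. This is harmless, because we use only (7), which remains true. We now have $\pi\le p$, $\eta>0$, and
$$\frac1p-\frac{1-2\alpha}\pi=\frac{2\alpha}q,\qquad\frac1\pi-\frac1p=2s\Big(\frac1p-\frac1q\Big).\tag{16}$$

By the two lemmas and the Cauchy–Schwarz inequality,
$$\sum_{j\ge1}\big(\mathbb E\|e_j\|_{p,\mu}^p1_{\Omega_j^c}\big)^{1/p}\le C\sum_{j\ge1}\sigma_j\sqrt{\lambda_j}\,e^{-\lambda_j}\le Cn^{-1/2}.$$
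Level $0$ also contributes at most $Cn^{-1/2}$.

Put $b_j(m)=2^{-js}m^{1/p-1/\pi}1_{\{m<1\}}$, a nonincreasing function of $m$. On $\Omega_j$ we have $\|e_j\|_{p,\mu}\le C(T_j+T_j')$, where
$$T_j=\inf_m\{\sigma_j\ell(m)+b_j(m)\},\qquad T_j'=\inf_m\{\sigma_j\sqrt{\lambda_j}\,U_j(m)+b_j(m)\}.$$
Indeed, given a value of $m$ for each infimum, apply Lemma 5.2 with the smaller one.

*The terms $T_j$.* For $j\le J$, take $m=1$, which gives $T_j\le C\sigma_j$. For $j=J+i$ with $i\ge1$, take $m=2^{-i\pi(s+1/2)}$, which gives $T_j\le Cn^{-\alpha}\sqrt i\,2^{-i\eta}$. Hence $\sum_jT_j\le Cn^{-\alpha}$.

*The terms $T_j'$.* Put $j_0=\lfloor J/2\rfloor$. Taking $m=1$ gives
$$\sum_{j<j_0}T_j'\le C\sigma_{j_0}\sqrt{\log n}\le Cn^{-\alpha}.$$
Let $\omega=\max\{V_q(j_0),(\log n)^{-1/2}\}^q\le1$. Define the real number $j_*$ by
$$2^{-j_*s}\omega^{-1/\pi}=\sigma_{j_*}\sqrt{\log n}.$$
Then $j_*\le C\log n$, so $\lambda_j\le C(1+(j-j_*)_+)\log n$. By (16),
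$$\Gamma:=\omega^{1/p}\sigma_{j_*}\sqrt{\log n}=2^{-j_*s}\omega^{1/p-1/\pi}=\big(\omega^{2/q}\log n/n\big)^\alpha.$$

If $j=j_*+i$ with $i>0$, take $m=\omega2^{-i\pi(s+1/2)}$. Since $U_j(m)\le m^{1/p}$, we get
$$T_j'\le C\Gamma\sqrt{1+i}\,2^{-i\eta}.$$

It remains to treat $j=j_*-i\ge j_0$ with $i\ge0$. If $q=p$, take $m=1$. Then $U_j(1)\le\omega^{1/p}$, so $T_j'\le C\Gamma2^{-i/2}$.

If $q>u:=\max(p,2)$, then $V_u(j)=V_q(j)^{q/u}\le\omega^{1/u}$. Choose $\gamma>0$ such that
$$2\gamma(1/p-1/u)<1<2\gamma(1/p-1/q),$$
and take $m=\min(1,\omega2^{i\gamma})$. Using $U_j(m)\le m^{1/p-1/u}\omega^{1/u}$ and (16), we find
$$T_j'\le C\Gamma\Big(2^{-i[1/2-\gamma(1/p-1/u)]}+2^{-is[2\gamma(1/p-1/q)-1]}\Big).$$
Both brackets are positive.

Altogether, $(\mathbb E_f\|\tilde f-f\|_p^p)^{1/p}\le C(n^{-\alpha}+\Gamma)$. This is the first assertion.

#### 5.1.2 Lower bound

We use the two-point argument of Lepski (1990) and Brown and Low (1996), with an alternative suited to $\mu$. If $V_q(2J)^2\log n\le1$, the second assertion follows from Theorem 3.1. Assume the contrary.

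Put $A_j=2^{-js}V_q(j)^{-q/\pi}$, and let $j$ be the first level with $A_j\le\sigma_j\sqrt{\log n}$. We have $A_0=1$ and $A_{2J}/\sigma_{2J}\le Cn^{-1/2}(\log n)^{q/(2\pi)}$. So $1\le j\le2J$ for large $n$. Since $A_j\ge2^{-s}A_{j-1}$, minimality gives $A_j\asymp\sigma_j\sqrt{\log n}$.

Let $(c_I)$ be a nonnegative unit vector attaining $V=V_q(j)$, chosen with a single nonzero entry when $q\ge2$. Then
$$\Big\|\sum_Ic_I1_I\Big\|_{p,\mu}=V^{q/p},\qquad\sup_{z\in\mathbb R}\Big\|\sum_Ic_I1_{I+z}\Big\|_{\pi,\mu}\le2V^{q/\pi}.$$
For $q\ge2$, this holds because the chosen cell has maximal mass $V^q$. For $q<2$, we have $q=p=\pi$. The inequality then follows from the definition of $V$, since each cell overlaps at most two translated cells.

Let $F=c_0A_j\sum_Ic_I\varphi_I$, with $\varphi$ as in Section 3.1.2. Both $|F|$ and $2^{-jN}|F^{(N)}|$ are bounded by $Cc_0A_j\sum_Ic_I1_{3I}$. The last display therefore gives
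$$\rho(F,t)\le Cc_02^{-js}\min(1,2^jt)^N.$$
So $f=F\circ G$ belongs to the ball for small $c_0$. Moreover, $n\|F\|_2^2\le Cc_0^2\log n$. By (16),
$$\|f\|_p\ge c\,A_j^{1-2\alpha}(\sigma_j\sqrt{\log n})^{2\alpha}V^{q/p}=c\Big(\frac{V^2\log n}n\Big)^\alpha\ge c\Big(\frac{V_q(2J)^2\log n}n\Big)^\alpha\ge cn^{-\alpha}.$$

Let $E=\{\|\hat f_n\|_p\ge\|f\|_p/2\}$. Markov's inequality gives $\mathbb P_0(E)=O(n^{-\delta p})$. By Girsanov's formula and the Cauchy–Schwarz inequality,
$$\mathbb P_f(E)^2\le e^{n\|F\|_2^2}\,\mathbb P_0(E)\to0,$$
provided $Cc_0^2<\delta p$. Hence $\mathbb E_f\|\hat f_n-f\|_p^p\ge2^{-p-1}\|f\|_p^p$ for large $n$. This proves the second assertion.

For the third, (15) is sufficient by the first assertion. Conversely, suppose that $\hat f_n$ attains the minimax rate throughout $\mathcal S_q$. Choose $s\in(0,N)$ and $\pi\ge1$ with equality in (14), which is possible for small $s$. The family $\mathcal S_q$ contains a ball with parameters $s'>s$ and $\pi'=p$, and this ball contains $0$. So the second assertion applies, and $JV_q(2J)^2$ is bounded. As $J$ takes all large integer values and $V_q$ is nonincreasing, (15) follows. $\square$

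### 5.2 Remarks and examples

**Corollary 5.1.** *Suppose that $(\log v)_+\in\mathbb L^k$ for all $k<\infty$; for instance, $v\in\mathbb L^2$. Then, on every ball with $\pi(2s+1)>p$,*
$$\sup_f\mathbb E_f\|\tilde f-f\|_p^p\asymp\mathcal R_n\asymp n^{-\alpha p}.$$

*Proof.* The number $V_q(j)^q$ is the $\ell^a$ norm of $(\mu(I))_{I\in\mathcal D_j}$ for some $a\in[2,\infty]$. The restriction of $\mu$ to $\{w\le2^{j/2}\}$ gives each cell mass at most $2^{-j/2}$, so its $\ell^2$ norm is at most $2^{-j/4}$. Bounding the rest in $\ell^1$, we get
$$V_q(j)^q\le2^{-j/4}+\mu(w>2^{j/2})=2^{-j/4}+|\{v^2>2^{j/2}\}|.\tag{17}$$
Markov's inequality now gives (15) for every admissible $q$. $\square$

In this corollary the upper constant depends on $v$ through the supremum in (15).

**Example 5.1.** Let $G(t)=\exp(1-t^{-1/b})$ with $b>0$, and let $v=(G')^{-1/2}$. Then $\mu([0,x])=(\log(e/x))^{-b}$ and $w(x)\le b/x$. The mass of the first cell and (17) give $V_q(j)^q\asymp j^{-b}$.

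Thus adaptation over $\mathcal S_q$ is free exactly when $b\ge q/2$. On a ball with equality in (14), the maximal risk of $\tilde f$ has order
$$n^{-\alpha p}(\log n)^{\alpha p(1-2b/q)_+},$$
which is optimal in the sense of the second assertion of Theorem 5.1. Every power of $\log n$ strictly between $0$ and $\alpha p$ therefore occurs as a cost of adaptation.

## 6 Appendix

**Proof of Lemma 2.1.** Put $h_0=1/(2N)$. Choose $A$ so large that the complement of $E=\{|F|\le A,\ w\ge1/A\}$ has length at most $h_0/(2N)$. For $x\le1/2$, the set of $h\in(0,h_0)$ such that $x+h,\dots,x+Nh\in E$ has length at least $h_0/2$. For such $h$,
$$|F(x)|\le2^NA+A\,\big(|\Delta^N_{-h}F|\,w\big)(x+Nh).$$
Averaging in $h$ and integrating in $x$ gives $\int_0^{1/2}|F|\le2^NA+2A\rho(F,h_0)<\infty$. The other half of the interval is symmetric. $\square$

**Proof of Lemma 3.1.** Let $\Lambda_l$ be the likelihood ratio of the signal $g_l$ against $0$, and put $M=\#\mathcal B$. By orthogonality, the $\Lambda_l$ are independent under $\mathbb P_0$, and the likelihood ratio of $F$ is their product over the drawn indices. They have mean $1$, and $\mathbb E_0\Lambda_l^2=e^{n\|g_l\|_2^2}\le M$ for $l\in\mathcal B$.

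Put $X=\sum_{l\in\mathcal B\setminus\{k\}}\Lambda_l$. Let $\Lambda$ be the product, over the other blocks, of the block averages of the $\Lambda_l$. Then
$$\mathbb E|T-\varepsilon_k|^p=\frac1M\mathbb E_0\big[\Lambda(|T-1|^p\Lambda_k+|T|^pX)\big]\ge\frac{2^{-p}}M\mathbb E_0\min(\Lambda_k,X).$$
We have $\mathbb E_0X=M-1$ and $\mathbb E_0X^2\le2(M-1)^2$. The Paley–Zygmund inequality gives $\mathbb P_0(X\ge M/4)\ge1/8$. Also, $\min(z,M)\ge z-z^2/(4M)$ gives $\mathbb E_0\min(\Lambda_k,M)\ge3/4$. By independence, $\mathbb E_0\min(\Lambda_k,X)\ge3/128$. $\square$

**Proof of Lemma 4.1.** Since the total mass is $1$, we have $\mu_{j,k}\le2^{1-j}$ for $k\le2^{j-1}$. Let $E$ be the union of the $k$ lightest cells. If $k\ge2^j/6$, then (4) gives $k\mu_{j,k}\ge\mu(E)\ge c$. This proves the second assertion, and the first one for such $k$.

If $k<2^j/6$, consider the maximal dyadic intervals $Q$ with $|E\cap Q|\ge|Q|/6$. They are disjoint unions of cells of level $j$, they cover $E$, and none equals $[0,1]$. Maximality gives $|E\cap Q|<|Q|/3$. Their union thus contains at least $3k$ cells, of which at least $k$ have rank at least $2k$. By (4),
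$$k\mu_{j,2k}\le\sum_Q\mu(Q)\le C\mu(E)\le Ck\mu_{j,k}.$$

The last assertion follows by iteration when $k\le2^{j-1}$. For larger $k$, (4) gives $\mu_{j,k}\le1\le C(2k)^d\mu_{j,1}$. $\square$

**Proof of Lemma 4.2.** Put $\zeta=\pi/d$. By (3), $F\in\mathbb L^\zeta(dx)$. For an interval $Q$, let
$$\mathcal E(Q)=\min_{\deg P<N}\Big(\frac1{|Q|}\int_Q|F-P|^\zeta dx\Big)^{1/\zeta}.$$
We use Whitney's inequality with the averaged modulus of smoothness, valid for all $0<\zeta<\infty$ (Petrushev and Popov (1987), Section 7.1):
$$\mathcal E(Q)^\zeta\le\frac C{|Q|^2}\int_0^{|Q|/(4N)}\!\!\int_Q|\Delta_h^NF|^\zeta\,dx\,dh.$$
Raise it to the power $d$. Jensen's inequality in $h$ and (3) give
$$\mu(Q)\mathcal E(Q)^\pi\le\frac C{|Q|}\int_0^{|Q|/(4N)}\!\!\int_Q|\Delta_h^NF|^\pi\,d\mu\,dh.$$
The intervals $I^*$, $I\in\mathcal D_l$, have bounded overlap. Therefore
$$\sum_{I\in\mathcal D_l}\mu(I)\mathcal E(I^*)^\pi\le C\rho(F,2^{-l})^\pi.\tag{18}$$

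Let $P_I$ attain $\mathcal E(I^*)$. Quasi-norms on polynomials of degree less than $N$ are equivalent. So, if $I'$ is a child or a neighbour of $I$,
$$\sup_{I'}|P_I-P_{I'}|\le C\big(\mathcal E(I^*)+\mathcal E(I'^*)\big).$$
Moreover, $\sum_{I\in\mathcal D_l}|I^*|\mathcal E(I^*)^\zeta\to0$: this is clear for continuous $F$, and follows in general by density. Thus $\sum_{I\in\mathcal D_l}P_I1_I$ tends to $F$ in $\mathbb L^\zeta$, and a.e. along a subsequence. Telescoping gives, for $I\in\mathcal D_j$,
$$\|F-P_I\|_{\mathbb L^\infty(I^*)}\le C\sum_{l\ge j}\ \max_{Q\in\mathcal D_l,\ Q\subset I^*}\mathcal E(Q^*).$$
By (6) and $D_jP_I=0$, the same bound holds for $\sup_I|\theta_j|$.

For $Q$ in this maximum, (4) gives $\mu(I)\le C2^{(l-j)d}\mu(Q)$. Each $Q$ occurs for at most three cells $I$. Minkowski's inequality and (18) yield
$$\Big(\sum_{I\in\mathcal D_j}\mu(I)\sup_I|\theta_j|^\pi\Big)^{1/\pi}\le C\sum_{l\ge j}2^{(l-j)d/\pi}\rho(F,2^{-l}).$$
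Let $R_j$ be a small constant times the last sum. Then $R_{j+1}\le2^{-d/\pi}R_j$. Feasibility follows from (5), $s>d/\pi$ and Young's inequality. $\square$

**Proof of Lemma 4.3.** Put $g=\sum_jg_j$, $A_j=\sum_{l\le j}a_l$ and $A_0=0$. For $A_{j-1}\le t<A_j$,
$$\mu(g>2t)\le\mu\Big(\sum_{l\ge j}g_l>t\Big)\le C(R_j/t)^\pi.$$
The left side vanishes for $t\ge\sup_jA_j$. Integrating against $t^{p-1}dt$ gives $\|g\|_{p,\mu}^p\le C\sum_jR_j^\pi A_j^{p-\pi}$. Summing a geometric series, we have
$$A_j\le C\max_{l\le j}a_l\,\gamma^{-(j-l)\pi/(2(p-\pi))}.$$
Hence $R_j^\pi A_j^{p-\pi}\le C\sum_{l\le j}\gamma^{(j-l)\pi/2}R_l^\pi a_l^{p-\pi}$. It remains to sum over $j$. $\square$

**Proof of Lemma 4.4.** This is a standard square function estimate, and we follow an argument of Chang, Wilson and Wolff (1985). Put $b=p/2$, with conjugate exponent $b'$. By (3), $g\in\mathbb L^2(dx)$. Let $X=\sum_Ic_I(g)^21_I$, the sum running over all levels. The sum in the statement is at most $\|X\|_{b,\mu}^b$.

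Take $h\ge0$ with $\|h\|_{b',\mu}\le1$. Write $\langle hw\rangle_I$ for the Lebesgue average of $hw$ on $I$, and $\mathcal M$ for the dyadic maximal operator. Bessel's inequality, applied to $g1_{\{\mathcal M(hw)>t\}}$, gives
$$\int Xh\,d\mu=\int_0^\infty\sum_{\langle hw\rangle_I>t}|I|c_I(g)^2\,dt\le\int g^2\mathcal M(hw)\,dx.$$
By Hölder's inequality, the right side is at most
$$\|g\|_{p,\mu}^2\Big(\int\mathcal M(hw)^{b'}w^{1-b'}dx\Big)^{1/b'}\le C\|g\|_{p,\mu}^2,$$
where we used Muckenhoupt's theorem as recalled in Section 2.1. Taking the supremum over $h$ concludes the proof. $\square$

**Proof of Lemma 5.1.** For $u\ge p$, Hölder's inequality gives $\|g\|_{(m)}\le m^{1/p-1/u}\|g\|_{u,\mu}$. With $u=p+\log(1/m)$, Gaussian moment bounds yield
$$\mathbb E\|\xi_j\|_{(m)}\le C\sigma_jm^{1/p-1/u}\sqrt u\le C\sigma_j\ell(m).$$
By (6), $\sup_I|D_jg|\le C2^{j/2}\|g1_{I^*}\|_2$ for $I\in\mathcal D_j$. Hence $\|D_jg\|_{u,\mu}\le C2^{j/2}V_u(j)\|g\|_2$ uniformly in $u$, and
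$$n^{-1/2}\|D_jg\|_{(m)}\le C\sigma_jU_j(m)\|g\|_2.$$
So $\|\xi_j\|_{(m)}$ is a supremum of centered Gaussian variables with standard deviations at most $C\sigma_jU_j(m)$. Gaussian concentration (Ledoux (2001), Theorem 7.1) gives
$$\mathbb P\Big(\|\xi_j\|_{(m)}>C\sigma_j\big(\ell(m)+U_j(m)\sqrt z\big)\Big)\le e^{-z},\qquad z>0.$$
Apply this with $m=2^{-i}$ and $z=2p\lambda_j+i$, and sum over $i\ge0$, noting that $U_j(m)\sqrt i\le C\ell(m)$. The other values of $m$ follow by monotonicity, since $\tau_j(2m)\le2\tau_j(m)$. $\square$

**Proof of Lemma 5.2.** We drop the index $j$. By monotone convergence, the constraints in (13) hold at the threshold $t$ itself, even if $t=\infty$. Since $e=\xi-\operatorname{sign}(y)\min(|y|,t)$, the first assertion follows.

We next show that, on $\Omega$,
$$\int_{\{|\xi|>t\}}|\xi|^\pi d\mu\le\int|\theta|^\pi d\mu.\tag{19}$$
We may assume $t<\infty$. Let $t'>t$. By (13), there is $m'$ with $\|\min(|y|,t')\|_{(m')}>2\tau(m')$. Since $\min(|y|,t')\le\min(|\theta|,t')+|\xi|$, we get
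$$\|\xi\|_{(m')}\le\tau(m')<\|\min(|\theta|,t')\|_{(m')}\le t'(m')^{1/p}.$$
As $\mu$ has no atoms, this forces $\mu(|\xi|>t')<m'$. Consequently,
$$\int_{\{|\xi|>t'\}}|\xi|^\pi d\mu\le(t')^{\pi-p}\|\xi\|_{(m')}^p\le(t')^{\pi-p}\int\min(|\theta|,t')^pd\mu\le\int|\theta|^\pi d\mu.$$
Letting $t'$ decrease to $t$ proves (19). With (10), it gives $\|e\|_{\pi,\mu}\le C\|\theta\|_{\pi,\mu}$.

For $m=1$, the second assertion follows from the first. For $m<1$, the set $E=\{|e|>m^{-1/\pi}\|e\|_{\pi,\mu}\}$ has mass at most $m$. Therefore
$$\|e1_E\|_{p,\mu}\le3\tau(m),\qquad\|e1_{E^c}\|_{p,\mu}\le m^{1/p-1/\pi}\|e\|_{\pi,\mu}.$$
Adding these bounds completes the proof. $\square$

## References

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

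Cai, T.T. and Low, M.G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* 33, 184–213.

Chagny, G. (2013). Penalization versus Goldenshluger–Lepski strategies in warped bases regression. *ESAIM Probab. Stat.* 17, 328–358.

Chang, S.-Y.A., Wilson, J.M. and Wolff, T.H. (1985). Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* 60, 217–246.

Chesneau, C. (2005). A maxiset approach of a Gaussian noise model. Preprint hal-00004331v5, whose numbering we use. A revised version appeared in *TEST* 16 (2007).

Chesneau, C. (2007). Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. *Electron. J. Stat.* 1, 331–346.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3, 215–228.

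Jawerth, B. (1977). Some observations on Besov and Lizorkin–Triebel spaces. *Math. Scand.* 40, 94–104.

Johnstone, I.M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

Johnstone, I.M. and Silverman, B.W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* 33, 1700–1752.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6, 1–25.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121, 137–170.

Kerkyacharian, G., Petrushev, P., Picard, D. and Willer, T. (2007). Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.* 1, 30–76.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10, 1053–1105.

Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. *Ann. Statist.* 37, 3396–3430.

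Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.* 43, 1178–1242.

Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* 25, 929–947.

Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Trans. Amer. Math. Soc.* 165, 207–226.

Petrushev, P.P. and Popov, V.A. (1987). *Rational Approximation of Real Functions*. Cambridge University Press.
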